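# Separating pregnancy from giving up in the current duration design: identifiability and Bayesian estimation in nonparametric frailty models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper starts from the study by Gasbarra et al. (2015) of what a cross-section of ongoing pregnancy attempts reveals about time to pregnancy (TTP). The design has three known weaknesses: pregnancy is confounded with giving up, attempts are assumed to start at a constant rate, and short waiting times are nearly invisible. We show that, with continuous covariates, all three can be overcome in a nonparametric mixed proportional hazards model. Suppose that attempts end from independent causes with bounded, non-degenerate frailties. Under regularity and separation conditions, current durations from any time window identify the number of causes and, up to scale, each relative risk function and cumulative baseline hazard on that window. The initiation rate may be unknown, provided its logarithm has finite rank in time and covariates. If the covariates also move the risks separately, and either the initiation rate factorizes or the frailty supports reach zero, the survival function of each cause is identified on the window. For one covariate-dependent cause, a factorized initiation rate and arbitrary frailty, identification fails exactly in the Cox and gamma frailty models. In that setting, with a monotone covariate effect, non-degenerate frailty and known bounds on the parameters, a conditional posterior contracts in $L^2$ at rate $n^{-1/3+\delta}$ for every $\delta>0$ at regular truths. The exponent $1/3$ is optimal.

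## 1 Introduction

The fecundity of a population is commonly described by the distribution of its waiting times to pregnancy. Cohort studies of this distribution are expensive, and interviews of pregnant women miss the couples who never conceive. The current duration design avoids both drawbacks by asking couples who are trying now how long they have tried (Weinberg and Gladen, 1986; Keiding et al., 2002, 2012).

Gasbarra et al. (2015) set out the price. First, the data concern the length of the attempt, and the hazards of conceiving and of giving up cannot be told apart. Second, the basic sampling formula ignores variation in the rate at which attempts begin. Third, probability mass at the origin leaves no trace in the data, and mass near the origin leaves almost none. Bayesian theory for decreasing densities (Salomond, 2014; Jongbloed et al., 2021) bears on the third problem only. Regression methods for the design (Yamaguchi, 2003; Roy et al., 2019) likewise concern the length of the attempt under stationarity.

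Our purpose is to show that unobserved heterogeneity between couples, together with observed covariates, can resolve all three problems. We use the mixed proportional hazards model, with no parametric form for the baseline hazards, the relative risks or the frailty distributions. Theorem 1 identifies independent competing risks with bounded frailties, although no event is ever observed. Theorem 2 removes the boundedness assumption for a single covariate-dependent risk and finds all exceptions. Theorem 3 shows that, for a single such risk and under known bounds, identification is stable enough to give the optimal exponent in the rate of estimation.

The closest earlier results come from econometrics. Elbers and Ridder (1982) identified the single-risk model from the conditional survival function, and Ridder (1990) clarified the role of their finite-mean assumption. Ridder (1984) studied samples of ongoing spells, Brinch (2011) treated interval censoring, and Horowitz (1999) constructed estimators. Heckman and Honoré (1989) and Abbring and van den Berg (2003) identified competing risks by means of covariates; see also Lee and Lewbel (2013) and Tedesco (2026). These competing risks results allow dependence, which ours does not, but they use both the time and the cause of failure. Without the cause, identification is known in various parametric families (Basu and Ghosh, 1980).

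In our setting the cause is never seen, and even the all-cause survival function is seen only after multiplication by an unknown function. We know of no earlier nonparametric identification theorem for such data. The proofs are in the Appendix.

## 2 Current durations with covariates: notation and model

We use the following variables:

- $Z$ is a covariate, with values in a connected open set $\mathcal Z\subset\mathbb R^d$;
- $T_1$ is the time to pregnancy;
- $T_2,\dots,T_K$ are the latent times to other endings, such as giving up;
- $Y$ is the current duration at the time of the survey.

Cause $k$ has a frailty $V_k\in[0,\infty)$, independent of $Z$ among couples starting an attempt. Given $Z$, the pairs $(V_k,T_k)$ are independent, and
$$P(T_k>t\mid V_k,Z=z)=\exp\{-V_k\theta_k(z)\Lambda_k(t)\}.$$
Thus
$$S_k(t|z):=P(T_k>t\mid Z=z)=L_k\big(\theta_k(z)\Lambda_k(t)\big),\qquad L_k(s)=Ee^{-sV_k}.\tag{1}$$
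Sterile couples have $V_1=0$.

Only current durations in a window $I=[t_0,t_1]$, with $0<t_0<t_1$, are used. The cumulative hazards are unrestricted before $t_0$ and may jump at zero. The probability (1) is not conditioned on reaching $t_0$. Identifying it therefore includes identifying the mass of the unobserved interval $[0,t_0]$.

Let attempts begin according to a Poisson process with intensity $\lambda(s,z)$ at calendar time $s$, and let the survey take place at time zero. By thinning, the sampled pairs $(Y_i,Z_i)$ are, given their number, independent with density
$$p(t,z)=w(t,z)\prod_{k=1}^K S_k(t|z),\qquad (t,z)\in I\times\mathcal Z.\tag{2}$$
The unknown *weight* $w>0$ is the product of $\lambda(-t,z)$, the response probability, a normalizing constant, and the survival functions of any further independent causes that we do not wish to estimate.

A function has *finite rank* if it is a finite sum $\sum_l f_l(t)g_l(z)$. It is *additive* if it has the form $f(t)+g(z)$. We consider two classes of measurable weights.

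*Product weights* are those for which $\log w$ is additive. They allow arbitrary trends and seasonality, duration-dependent non-response, and an arbitrary distribution of giving up, as long as these do not interact with $Z$.

*Finite-rank weights* are those for which $\log w$ has finite rank. The rank need not be known. They allow, for example, a log-linear trend and a log-sinusoidal season whose slope, amplitude and phase are arbitrary functions of $z$. They also allow any finite number of additional causes following Cox or Aalen models.

## 3 Identifiability

We call a specification $(V_k,\theta_k,\Lambda_k)_{k\le K}$ *regular* if it satisfies the following conditions.

**(C1)** Each $V_k$ is bounded and is not almost surely constant.

**(C2)** Each $\theta_k$ is positive, continuously differentiable, and not constant on any nonempty open set. Each $\Lambda_k$ is positive, continuously differentiable and strictly increasing on $I$.

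**(C3)** For $j<k$, the ratio $\Lambda_k/\Lambda_j$ is strictly increasing. There is no nonempty open subset of $I\times\mathcal Z$ on which $\theta_k\Lambda_k=c(\theta_j\Lambda_j)^\alpha$ for constants $c,\alpha$.

The bound in (C1) need not be known. Condition (C3) is void for $K=1$. For $K=2$ its first part says that the baseline risk of giving up gains on that of conception as time passes, and this attaches names to the two causes.

**Theorem 1** *Suppose that two regular specifications $(V_k,\theta_k,\Lambda_k)_{k\le K}$ and $(\tilde V_k,\tilde\theta_k,\tilde\Lambda_k)_{k\le\tilde K}$, with finite-rank weights $w$ and $\tilde w$, give the same distribution (2).*

*(a) Then $\tilde K=K$, and $\tilde\theta_k/\theta_k$ and $\tilde\Lambda_k/\Lambda_k$ are constant for every $k$.*

*(b) Suppose also that the range of $(\theta_1,\dots,\theta_K)$ has an interior point in $\mathbb R^K$. Suppose further that either both weights are product weights, or every frailty in both specifications has $0$ in its support. Then each $\tilde V_k$ is distributed as a constant multiple of $V_k$, and*
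$$\tilde S_k(t|z)=S_k(t|z)\qquad\text{for all }k,\ t\in I,\ z\in\mathcal Z.$$

In part (a), one scalar covariate suffices for any number of causes. The range condition in (b) is of the kind used by Abbring and van den Berg (2003), and it is automatic when $K=1$. Some condition on the supports is needed with finite-rank weights, because adding a constant to $V_k$ changes $\log S_k$ by a function of rank one.

The proof rests on the complex zeros of $L_k$, which become arbitrarily crowded on a logarithmic scale. If a cause in one specification had no partner in the other, $\log L_k(e^u)$ would satisfy a linear differential equation whose singular points have bounded density. Such an equation has no room for these zeros.

For one cause and product weights we can drop (C1) and give a complete answer. We omit the index $k$, and call $L$ *exceptional* if, for some positive constants,
$$L(s)=\exp(-cs^\alpha)\qquad\text{or}\qquad L(s)=(1+cs^\alpha)^{-\gamma}.\tag{3}$$
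Once the power $\alpha$ is absorbed into $\theta$ and $\Lambda$, these are the Cox model and the gamma frailty model.

**Theorem 2** *Consider all specifications with $K=1$, a product weight, (C2), and any frailty that is not almost surely zero. Within this class, the distribution (2) determines $S$ on $I\times\mathcal Z$ if and only if $L$ is not exceptional.*

No moment of the frailty is assumed to exist. The two models that fail are the two that an analyst would probably try first.

## 4 Non-parametric Bayesian estimation

### 4.1 Eliminating the weight

Assume a product weight. Write $S=\prod_kS_k$ and
$$R(t,t',z,z')=\log\frac{S(t|z)S(t'|z')}{S(t|z')S(t'|z)}.$$
Split the sample into pairs, and condition on the two durations and the two covariate values in each pair. The conditional probability of the observed matching is $(1+e^{-R})^{-1}$, which does not involve $w$. This device is due to Kalbfleisch (1978) and Liang and Qin (2000). A prior $\Pi$ on the specification $\vartheta$ then gives the conditional posterior
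$$\Pi_n(d\vartheta)\propto\prod_{i\le n/2}\Big(1+e^{-R_\vartheta(Y_{2i-1},Y_{2i},Z_{2i-1},Z_{2i})}\Big)^{-1}\Pi(d\vartheta).\tag{4}$$

### 4.2 Gamma and Dirichlet process priors

Let $K=1$ and $\mathcal Z=(0,1)$, and suppose that the covariate has a monotone effect on fecundability. Giving up is now part of the weight. Put $a=\log\theta$ and $A=\log\Lambda$, and let $\nu$ be the law of $V$.

Fix $B>0$. Let $\mathcal P$ consist of the triples $(\nu,a,A)$ in which $\nu$ is a distribution on $[0,1]$ and $a,A$ are non-decreasing with values in $[-B,B]$.

Under the prior $\Pi$ the three components are independent. The law $\nu$ is a Dirichlet process with uniform base measure. Each of $a$ and $A$ is a homogeneous gamma process, started from a uniform point of $[-B,B]$ and conditioned to stay below $B$. All hyperparameters are fixed.

### 4.3 Rate of contraction

For $\eta>0$, let $\mathcal P_\eta\subset\mathcal P$ be defined by three requirements: $\operatorname{Var}V\ge\eta$; $|a|,|A|\le B-\eta$; and all difference quotients of $a$ and $A$ lie in $[\eta,1/\eta]$. We write $\|\cdot\|_2$ for the $L^2$ norm with respect to Lebesgue measure.

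**Theorem 3** *(a) For all $\eta,\delta>0$, the posterior (4) under this prior satisfies*
$$\sup E\,\Pi_n\big(\|S-S^0\|_2>n^{-1/3+\delta}\big)\longrightarrow0.$$
*Here $S^0$ is the true survival function, and the supremum is over true parameters in $\mathcal P_\eta$ and product weights with $\sup w/\inf w\le1/\eta$.*

*(b) For sufficiently small $\eta$ there is $c>0$ such that*
$$\liminf_n\ \inf_{\hat S}\ \sup_{\mathcal P_\eta}P\big(\|\hat S-S^0\|_2>cn^{-1/3}\big)>0,$$
*where $\hat S$ ranges over all estimators. This holds even if $w$ is known to be constant and $\nu$ and $\theta$ are known.*

Thus ignorance of the initiation rate, of the distribution of giving up and of the frailty law costs nothing in the exponent. For several causes we obtain consistency.

**Corollary 1** *Let $\mathcal C$ be a set of regular specifications with $K$ causes, satisfying the range condition of Theorem 1(b), with frailties in $[0,1]$ and with $\log\theta_k$ bounded. Suppose that $\mathcal C$ is compact under weak convergence of the frailty laws and uniform convergence of $\log\theta_k$ and $\log\Lambda_k$. If the weight is a product and the truth is in the support of a prior on $\mathcal C$, then for every $\varepsilon>0$, almost surely,*
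$$\Pi_n\big(\max_k\|S_k-S_k^0\|_\infty\ge\varepsilon\big)\to0.$$

## 5 Some illustrations of the assumptions

*Example 1: the exceptional models.* If $L(s)=\exp(-cs^\alpha)$, replace $\Lambda^\alpha$ by $\Lambda^\alpha+1$. If $L(s)=(1+cs^\alpha)^{-\gamma}$, take $0<b<\Lambda(t_0)^\alpha$ and put
$$\tilde\Lambda^\alpha=\Lambda^\alpha-b,\qquad\tilde\theta^\alpha=\frac{\theta^\alpha}{1+bc\theta^\alpha}.$$
Then $S$ is multiplied by $\exp(-c\theta^\alpha)$ in the first case and by $(1+bc\theta^\alpha)^\gamma$ in the second. A product weight absorbs these factors. This proves the "only if" part of Theorem 2. It also shows that neither half of (C1) can simply be removed from Theorem 1.

*Example 2: the range condition.* Let $K=2$, and take
$$\Lambda_1=\sqrt{1+t^2},\qquad\Lambda_2=t,\qquad\theta_2=\theta_1/\sqrt{1+\theta_1^2}.$$
Let $V_1$ be uniform on $\{0,\pi\}$, and let $V_2$ have density $\frac12\sin v$ on $[0,\pi]$. Then $L_1(s)=(1+s^2)L_2(s)$, and
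$$1+\theta_1^2\Lambda_1^2=(1+\theta_1^2)(1+\theta_2^2\Lambda_2^2).$$
Exchanging the two frailty laws changes $S_1$ and $S_2$, but multiplies their product only by a function of $z$. So Theorem 1(b) fails without the range condition.

*Example 3: independence.* If two causes share one frailty, the all-cause survival function is $L(\theta_1\Lambda_1+\theta_2\Lambda_2)$. For small $c>0$ it is unchanged when $\theta_1$ is replaced by $\theta_1+c\theta_2$ and $\Lambda_2$ by $\Lambda_2-c\Lambda_1$. Arbitrary dependence therefore cannot be allowed.

*Example 4: the known bound.* Replace $\nu$ by $\frac12\nu+\frac12\delta_M$ and let $M\to\infty$. Then $S$ tends to $S/2$, while the renormalized density (2) tends to its original value. This is the perturbation of Gasbarra et al. (2015), written in terms of frailty. It does not contradict identification, but it shows that uniform results such as Theorem 3 need some prior restriction on very high fecundability.

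## 6 Discussion

Without frailty, log survival is the product of a function of time and a function of the covariate, and its level cannot be recovered from a window. With frailty, the most fecund couples leave first, and they leave faster at favourable covariate values. Under the conditions of Theorem 1, the resulting interaction cannot be imitated by the initiation process or by another cause.

The conclusions depend on the multiplicative form (1) and on the independence of the causes. The proofs use analytic continuation, and the constants behind Theorem 3 are not explicit. They may be large when the window is short or the heterogeneity is weak, and we make no claim about accuracy at the size of existing surveys. We have not obtained rates for $K\ge2$, an estimator for general finite-rank weights, or results for discrete covariates.

## 7 Appendix: Proofs of identifiability and posterior contraction

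Throughout, $a=\log\theta$, $A=\log\Lambda$ and $\phi(u)=\log L(e^u)$, with indices and tildes as needed. Thus
$$\log S(t|z)=\phi(a(z)+A(t)).$$
The function $\phi$ is real-analytic on $\mathbb R$. By dominated convergence, $\phi$ and $\phi'$ tend to zero at $-\infty$. Unless $V=0$ almost surely, $\phi'<0$.

### 7.1 Four lemmas

The first lemma lets us treat the unknown functions as if they were analytic.

**Lemma 1** *Let $\Omega$ be a nonempty topological space and $\mathbf a:\Omega\to\mathbb R^N$ a continuous map. There are a nonempty open set $\Omega'\subset\Omega$ and a real-analytic curve $\sigma:\mathbb R\to\mathbb R^N$ such that:*

*(i) every real-analytic function on $\mathbb R^N$ vanishing on $\mathbf a(\Omega')$ vanishes on $\sigma(\mathbb R)$;*

*(ii) every affine function vanishing on $\sigma(\mathbb R)$ vanishes on $\mathbf a(\Omega')$.*

*Proof.* Choose an embedded real-analytic submanifold $M$ of least dimension $m$ that contains the image of some nonempty open set $\Omega'$. After shrinking both, we may identify $M$ analytically with $\mathbb R^m$.

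Suppose that $g\not\equiv0$ is analytic on $M$ and vanishes on $\mathbf a(\Omega')$. Some partial derivative of $g$ is nonzero somewhere on $\mathbf a(\Omega')$; take one of least order. Then a derivative $g_1$ of order one less vanishes on $\mathbf a(\Omega')$ and has nonzero gradient at a point of that set. Near this point, $\{g_1=0\}$ is a manifold of dimension $m-1$ containing the image of a nonempty open set. This contradicts minimality, so (i) holds for every curve in $M$.

For (ii), choose finitely many points of $\mathbf a(\Omega')$ spanning its affine hull, and pass a polynomial curve in $\mathbb R^m$ through them. □

Call a subset of $\mathbb C$ *sparse* if the number of its points in discs of radius one is uniformly bounded. Sparseness is preserved by finite unions and by invertible affine maps.

**Lemma 2** *Let $V$ and $\tilde V$ satisfy (C1). Let $\psi(u)$ be either $\phi(u)$ or $\phi(u)-\tilde\phi(\alpha u+c)$, where $c\in\mathbb R$, $\alpha>0$ and $\alpha\ne1$. Then $\psi'$ is meromorphic on $\mathbb C$, and its set of poles is not sparse.*

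*Proof.* The function $L$ is entire, of exponential type, and bounded on the imaginary axis. Let $\ell>0$ be the length of the convex hull of the support of $V$. By the Cartwright–Levinson theorem (Levin, 1996, Lecture 17), the number of zeros of $L$ in $\{|s|\le\varrho,\ \operatorname{Im}s>0\}$, counted with multiplicity, is asymptotic to $\ell\varrho/(2\pi)$.

The poles of $\phi'$ are the zeros of $L(e^u)$, and their residues are the multiplicities. Consider the box
$$E(r,\delta)=\{r<\operatorname{Re}u\le r+\delta,\ 0<\operatorname{Im}u<\pi\}.$$
For fixed $\delta$ and $r\to\infty$, the residues of $\phi'$ in this box have a sum asymptotic to $\ell(e^\delta-1)e^r/(2\pi)$. If $\alpha<1$, the corresponding sum for the derivative of $\tilde\phi(\alpha u+c)$ is $O(e^{\alpha r})$. Hence $\psi'$ has a pole in $E(r,\delta)$ for all large $r$.

Taking $\delta=1/m$, we find at least $m$ distinct poles in $E(r,1)$ for large $r$, and $m$ is arbitrary. If $\alpha>1$, exchange the roles of $\phi$ and $\tilde\phi$. □

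The next lemma belongs to the classical theory of addition theorems. Its continuation argument goes back to Weierstrass; see Koebe (1914).

**Lemma 3** *Let $h$ be holomorphic near $0$, and suppose that*
$$h(x+y)Q(x,y)=P(x,y)\tag{5}$$
*near $(0,0)$, where $P$ and $Q\not\equiv0$ have finite rank with holomorphic factors. Then $h$ extends meromorphically to $\mathbb C$, with a sparse set of poles.*

*Proof.* Write $Q=\sum_kq_k(x)b_k(y)$ with linearly independent $b_k$, and $P=\sum_lp_l(x)c_l(y)$. Expanding (5) in powers of $y$ gives a homogeneous linear system in the finitely many unknowns $q_k,p_l$. Its coefficients lie in the field generated over $\mathbb C$ by $h(x),h'(x),\dots$.

The solution space of a linear system has a basis defined over the field of its coefficients. So there is a solution in this field with $(q_k)\ne0$. Clearing denominators, we may take all $q_k,p_l$ to be polynomials in $h$ and its derivatives. The new $Q$ is nonzero because the $b_k$ are independent.

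Now rewrite $Q$ with linearly independent $q_k$, and repeat the argument in the other variable. We obtain (5) with $P$ and $Q\not\equiv0$ polynomials in finitely many $h^{(j)}(x)$ and $h^{(j)}(y)$.

Choose $\mu\in(0,1)$ with $Q(x,\mu x)\not\equiv0$. The identity
$$h((1+\mu)x)=P(x,\mu x)/Q(x,\mu x)$$
continues $h$ meromorphically from any disc $|x|<r$ to the disc $|x|<(1+\mu)r$. Hence $h$ is meromorphic on $\mathbb C$, and (5) holds on $\mathbb C^2$.

Write once more $Q=\sum_kq_k(x)b_k(y)$, with independent $q_k$ and $b_1\not\equiv0$. Take $\delta>0$ such that $h$ is holomorphic near the disc $|x|\le\delta$. The nonzero elements of the span of the $q_k$ have at most some number $C$ of zeros in this disc, by Hurwitz's theorem and compactness of the unit sphere of the span. If $y$ is neither a pole of $h$ nor a zero of $b_1$, then (5) shows that $h$ has at most $C$ poles within distance $\delta$ of $y$. Such $y$ are dense, so the poles are sparse. □

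We now use Abel's elimination method, familiar from web geometry (Pereira and Pirio, 2015). The general idea of identifying summands through their complex singularities appears, in another setting, in Fefferman (1994).

**Lemma 4** *For $i=1,\dots,N$, let $\psi_i,\sigma_i,\rho_i$ be real-analytic on $\mathbb R$, with $\sigma_i,\rho_i$ non-constant. Put $\tau_i(x,y)=\sigma_i(x)+\rho_i(y)$. Suppose that $\sum_i\psi_i(\tau_i)$ has finite rank, and that no $\tau_i$ with $i\ne1$ is an affine function of $\tau_1$. If $\psi_1'$ extends meromorphically to $\mathbb C$, then its poles are sparse.*

*Proof.* A function of finite rank is a linear combination of products of its own sections, so its factors here can be taken analytic. Choose local coordinates in which $\sigma_1(x)=x$ and $\rho_1(y)=y$, and extend all functions to a small complex bidisc. Let $\mathbb F$ be the field of quotients of holomorphic finite-rank functions on the bidisc. It is closed under differentiation.

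For $i\ne1$, the derivation
$$\xi_i=\rho_i'(y)\partial_x-\sigma_i'(x)\partial_y$$
preserves $\mathbb F$ and annihilates every function of $\tau_i$. Also $\xi_i\tau_1=\rho_i'(y)-\sigma_i'(x)\not\equiv0$, since otherwise $\tau_i$ would be affine in $\tau_1$.

We start from a finite relation
$$\sum_{i,m}c_{im}\psi_i^{(m)}(\tau_i)=c,\qquad c_{im},c\in\mathbb F,$$
in which some $c_{1m}$ is nonzero. If $c_{im}\ne0$ for some $i\ne1$, divide by it and apply $\xi_i$. The number of nonzero coefficients with first index $i$ decreases. The top derivative of $\psi_1$ rises in order by one, and its coefficient stays nonzero. No absent index reappears.

Eliminating $i=2,\dots,N$ in turn, we reach
$$\psi_1^{(m)}(x+y)+\sum_{l<m}c_l\,\psi_1^{(l)}(x+y)=c,\qquad c_l,c\in\mathbb F.$$
Take such a relation with $m\ge0$ least. Applying $\partial_x-\partial_y$ gives a relation of lower order, so this derivation annihilates every $c_l$, and then also $c$. Near a real point where no denominator vanishes, these coefficients are therefore holomorphic functions of $x+y$. By Lemma 3 they extend meromorphically to $\mathbb C$, with all poles in one sparse set $E$.

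A solution of a monic linear differential equation continues holomorphically along every path that avoids the poles of the coefficients and of the right side. Hence $\psi_1'$ has no pole outside $E$. □

### 7.2 Proof of Theorem 1

The continuous function
$$D(t,z)=\sum_k\log S_k(t|z)-\sum_k\log\tilde S_k(t|z)$$
equals $\log\tilde w-\log w$ almost everywhere. So, for some $r$, the determinants $\det[D(t^{(i)},z^{(j)})]_{i,j=0}^r$ vanish for almost all arguments, and by continuity for all. Thus $D$ has finite rank. In the same way, $D$ is additive if both weights are products.

(a) Number all causes of both specifications by $i=1,\dots,N$, where $N=K+\tilde K$. Apply Lemma 1 to $(a_i)_{i\le N}$ on an arbitrary nonempty open subset of $\mathcal Z$, and to $(A_i)_{i\le N}$ on an arbitrary open subinterval of $I$. This gives open sets $\Omega',I'$ and curves $\sigma,\rho$. By (C2) and property (ii), all components of the curves are non-constant.

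Put $\tau_i=\sigma_i(x)+\rho_i(y)$. Applying property (i) to the determinants, one argument at a time, shows that $\sum_i\pm\phi_i(\tau_i)$ has finite rank. The sign records the specification to which $i$ belongs.

Call $i$ and $j$ equivalent if $\tau_j=\alpha\tau_i+c$ for some constants. In that case $\sigma_j-\alpha\sigma_i$ and $\rho_j-\alpha\rho_i$ are constant. By (ii), $a_j-\alpha a_i$ is constant on $\Omega'$ and $A_j-\alpha A_i$ is constant on $I'$. In particular $\alpha>0$. By (C3), an equivalence class contains at most one cause from each specification.

Merge the terms of each class into one, and apply Lemma 4 with each class in turn as the first. Lemma 2 then excludes classes with a single member, and classes with $\alpha\ne1$. So the causes are matched in pairs, and $\tilde K=K$. Matched causes have proportional relative risks on $\Omega'$ and proportional cumulative hazards on $I'$. The ordering in (C3) forces cause $k$ to be matched with cause $k$.

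The initial open sets were arbitrary. Hence the derivatives of $\tilde a_k-a_k$ and $\tilde A_k-A_k$ vanish on dense sets, and by continuity everywhere. Connectedness gives (a).

(b) Rescale each $\tilde V_k$ so that $\tilde\theta_k=\theta_k$ and $\tilde\Lambda_k=\Lambda_k$. With $\psi_k=\phi_k-\tilde\phi_k$ we have
$$D(t,z)=\sum_k\psi_k(a_k(z)+A_k(t)).$$
The range of $(a_1,\dots,a_K)$ contains a box. Varying only its $k$th coordinate shows that $\psi_k(x+y)$ has finite rank on a rectangle.

The corresponding translates of $\psi_k$ span a finite-dimensional space. This space is closed, so it also contains their derivatives with respect to $y$. Therefore $\psi_k$ satisfies a nontrivial linear differential equation with constant coefficients, and is entire.

It follows that $L_k$ and $\tilde L_k$ have the same zeros, with multiplicities. Both have order at most one and equal $1$ at the origin. Hadamard's factorization theorem gives $L_k(s)=e^{-b_ks}\tilde L_k(s)$ for a real $b_k$. That is, $V_k$ is distributed as $\tilde V_k+b_k$.

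If both supports contain $0$, then $b_k=0$. If both weights are products, then $\sum_kb_k\theta_k(z)\Lambda_k(t)$ is additive. Compare two covariate values whose vectors $(\theta_1,\dots,\theta_K)$ differ only in coordinate $k$. This shows that $b_k\Lambda_k$ is constant, so again $b_k=0$. □

### 7.3 Proof of Theorem 2

Since $\phi'<0$ and $\phi'(-\infty)=0$, the zeros of $\phi''$ are isolated. Away from them define
$$\kappa=(\log|\phi''|)''/\phi''.$$
Up to a constant, this is the curvature of the metric defined by the local dependence function of Holland and Wang (1987). Constant curvature means Liouville's equation, which Kurowicka and van Horssen (2015) use in a related way for copulas.

**Lemma 5** *Suppose that $V$ is not almost surely zero and that $L$ is not exceptional.*

*(i) Every interval contains a point where $\phi''\kappa'\ne0$.*

*(ii) Let $a$ be continuous and not constant on any nonempty open set, and let $A$ be continuous and strictly increasing. Let $\tilde a$ and $\tilde A$ be continuous on dense subsets of $\mathcal Z$ and $I$, with $\tilde A$ non-decreasing, and let $\tilde V$ be any frailty. Suppose that $\phi(a+A)-\tilde\phi(\tilde a+\tilde A)$ is additive on the product of these subsets. Then there are constants $\alpha>0$, $c_1$, $c_2$ such that, on these subsets and for all real $u$,*
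$$\tilde a=\alpha a+c_1,\qquad\tilde A=\alpha A+c_2,\qquad\tilde\phi(\alpha u+c_1+c_2)=\phi(u).$$

*Proof.* (i) Suppose that $\kappa$ is constant on an interval. Two integrations give
$$\phi''=\tfrac12\kappa\phi'^2+\alpha\phi'+\beta$$
for constants $\alpha,\beta$, and by analyticity this holds on $\mathbb R$. Letting $u\to-\infty$ shows that $\beta=0$.

If $\kappa=0$, then $\phi=-ce^{\alpha u}$ with $c,\alpha>0$. Otherwise $g=e^{-\kappa\phi/2}$ satisfies $g''=\alpha g'$. It is positive and non-constant with $g(-\infty)=1$, so $g=1+ce^{\alpha u}$ with $c,\alpha>0$. Since $\phi$ decreases, $\kappa>0$. In both cases $L$ has the form (3).

(ii) Apply Lemma 1 to $(a,\tilde a)$ and $(A,\tilde A)$ on the dense subsets, obtaining relatively open sets $\Omega',I'$ and two curves. The vanishing of double differences passes to the curves. Their first components are non-constant, so we can write arcs of them as $(x,\sigma(x))$ and $(y,\rho(y))$. Differentiation gives
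$$\phi''(x+y)=\tilde\phi''(\sigma(x)+\rho(y))\,\sigma'(x)\rho'(y).\tag{6}$$

Restrict to a rectangle where $(\phi''\kappa')(x+y)\ne0$. Applying the operation $g\mapsto g^{-1}\partial_x\partial_y\log|g|$ to (6), we obtain
$$\kappa(x+y)=\tilde\kappa(\sigma(x)+\rho(y)).$$
The two partial derivatives of the left side are equal and nonzero. Hence $\sigma'(x)=\rho'(y)$, and both equal a constant $\alpha\ne0$.

These affine relations extend to the whole curves by analyticity. By Lemma 1(ii), $\tilde a=\alpha a+c_1$ on $\Omega'$ and $\tilde A=\alpha A+c_2$ on $I'$. Monotonicity gives $\alpha>0$. By (6), the function $\phi(u)-\tilde\phi(\alpha u+c_1+c_2)$ is affine. It vanishes at $-\infty$, so it is zero.

It remains to leave $\Omega'$ and $I'$. Put $\hat A=(\tilde A-c_2)/\alpha$. The additive difference vanishes on $I'\times\Omega'$. So, for each $t$, the function
$$x\mapsto\phi(x+A(t))-\phi(x+\hat A(t))$$
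is constant on $a(\Omega')$, a set with accumulation points. It is then constant on $\mathbb R$, and the constant is its limit $0$ at $-\infty$. Strict monotonicity of $\phi$ gives $\hat A(t)=A(t)$. The argument for $\tilde a$ is symmetric. □

Lemma 5(ii) gives $\tilde S=S$ whenever $L$ is not exceptional. Together with Example 1, this proves Theorem 2. □

### 7.4 Stability

**Proposition 1** *For $\eta>0$ and $\delta\in(0,1)$ there is a constant $C$ such that*
$$\|\tilde S-S\|_2\le C\|\tilde R-R\|_2^{1-\delta}$$
*for all $(\nu,a,A)\in\mathcal P_\eta$ and $(\tilde\nu,\tilde a,\tilde A)\in\mathcal P$.*

*Proof.* Consider a sequence of such pairs with $\|\tilde R-R\|_2\le\varepsilon$, where $0<\varepsilon\to0$. We suppress the sequence index. Call a quantity *negligible* if it is $O(\varepsilon^{1-\delta})$ for every $\delta>0$. It suffices to show that $\|\tilde S-S\|_2$ is negligible along a subsequence. We use two facts.

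(F1) Suppose that functions $g$ on a fixed box have uniformly bounded derivatives of each order, and that $\|g\|_2$ is negligible. Then every derivative of $g$ is uniformly negligible. This follows from the Gagliardo–Nirenberg inequality $\|g\|_{C^m}\le C\|g\|_2^{1-\delta}\|g\|_{C^M}^\delta$, valid for large $M$.

(F2) Suppose that entire functions $g$ are locally uniformly bounded, and uniformly negligible on a fixed real interval. Then they are uniformly negligible on every compact subset of $\mathbb C$. To see this, take the interval to be $[-1,1]$ and put $M(r)=\max_{|\zeta|=r}|g((\zeta+\zeta^{-1})/2)|$. The three circles theorem gives $M(r)\le M(1)^{1-\delta}M(r^{1/\delta})^\delta$ for $r\ge1$.

*Step 1: a common limit.* By Helly's theorem, pass to a subsequence along which both triples converge, weakly for the laws and pointwise for the functions. The first limit $(\nu_\infty,a_\infty,A_\infty)$ belongs to $\mathcal P_\eta$. It is not exceptional, because a finite positive mean forces $\alpha=1$ in (3), and the frailty is then constant or unbounded.

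The two limits have the same $R$ almost everywhere, and hence at all quadruples of continuity points. So Lemma 5(ii) applies. Its constant $\alpha$ equals $1$, because $-\phi(u)\sim e^uEV$ at $-\infty$ for both limits.

Shifting $\tilde a$ and $\tilde A$ by constants and rescaling $\tilde V$ accordingly does not change $\tilde S$. We may therefore assume that the two limits coincide. All functions and frailties remain uniformly bounded. The monotone functions converge locally uniformly in the interiors of their domains, and $L,\tilde L$ converge locally uniformly on $\mathbb C$. Thus $\phi$ and $\tilde\phi$ tend to $\phi_\infty$ uniformly on a complex neighbourhood of each compact real interval.

*Step 2: analytic approximations.* Averaging $\tilde R-R$ over $(t',z')$ gives
$$D(t,z):=\log\tilde S(t|z)-\log S(t|z)=f(t)+g(z)+e(t,z),\qquad\|e\|_2=O(\varepsilon).\tag{7}$$
By Lemma 5(i), choose interior points $z^*,t^*$ such that $\phi_\infty''\kappa_\infty'\ne0$ at $x^*+y^*$, where $x^*=a_\infty(z^*)$ and $y^*=A_\infty(t^*)$.

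Let $\chi$ equal $1$ and $-1$ on the two halves of a small interval around $z^*$, and $0$ elsewhere. Put
$$F(y)=\int\chi(z)\phi(a(z)+y)\,dz,\qquad\tilde F(y)=\int\chi(z)\tilde\phi(\tilde a(z)+y)\,dz.$$
On a complex disc around $y^*$, both converge uniformly to the same function $F_\infty$. We have $F_\infty'(y^*)\ne0$, since $\phi_\infty'(a_\infty(z)+y^*)$ is strictly monotone near $z^*$. By (7),
$$\|\tilde F(\tilde A)-F(A)-b\|_2=O(\varepsilon),\qquad b=\int\chi g,$$
and Step 1 implies $b\to0$.

The function $\rho=\tilde F^{-1}\circ(F+b)$ is eventually holomorphic on a fixed disc around $y^*$. It is real on the real axis and converges to the identity. Since $|\tilde F'|$ is bounded below near $y^*$, we have $\tilde A=\rho(A)+O(\varepsilon)$ in $L^2$ on a fixed interval around $t^*$.

Symmetrically, $\tilde a=\sigma(a)+O(\varepsilon)$ in $L^2$ around $z^*$, where $\sigma$ is holomorphic near $x^*$ and converges to the identity.

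*Step 3: the approximations are nearly affine.* Substitute these expressions in $\tilde R-R$, and change variables to $x=a(z)$ and $y=A(t)$. The functions $a,A$ are uniformly bi-Lipschitz. So, on a small fixed rectangle around $(x^*,y^*)$, the double differences of
$$\tilde\phi(\sigma(x)+\rho(y))-\phi(x+y)$$
have $L^2$ norm $O(\varepsilon)$.

Write $\approx$ when a difference and each of its derivatives are uniformly negligible. By (F1), equation (6) holds with $\approx$ in place of equality. Its two sides are bounded away from zero and have bounded derivatives, so the operation used in Lemma 5 gives
$$\kappa(x+y)\approx\tilde\kappa(\sigma(x)+\rho(y)).$$
Applying $\partial_x-\partial_y$ yields $\tilde\kappa'(\sigma+\rho)\{\sigma'(x)-\rho'(y)\}\approx0$. The first factor is bounded away from zero. Hence
$$\sigma(x)\approx\alpha x+c_1,\qquad\rho(y)\approx\alpha y+c_2,$$
with real constants $\alpha\to1$ and $c_1,c_2\to0$.

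Absorb $c_1,c_2$ into $\tilde V$ as in Step 1. Integrating the approximate form of (6) twice, we obtain, on a fixed interval,
$$\tilde\phi(\alpha u)\approx\phi(u)+pu+q,\qquad p,q\to0.\tag{8}$$

*Step 4: removing $\alpha$, $p$ and $q$.* By (8) and (F2), the entire function
$$\tilde L(e^{\alpha u})-e^{pu+q}L(e^u)$$
is negligible on compact sets. Its first term has period $2\pi i/\alpha$. Put $\omega=2\pi i(1/\alpha-1)$, so that $\omega\to0$. For a fixed real $u$, compare the values at $u$ and $u+2\pi i/\alpha$. This shows that
$$e^{2\pi ip/\alpha}L(e^{u+\omega})/L(e^u)-1$$
is negligible. Since $p,\omega\to0$, we may take principal logarithms, and
$$2\pi ip/\alpha+\phi(u+\omega)-\phi(u)$$
is negligible.

Choose real $u_1,u_2$ with $\phi_\infty'(u_1)\ne\phi_\infty'(u_2)$, and subtract. Then $\omega\{\phi_\infty'(u_1)-\phi_\infty'(u_2)+o(1)\}$ is negligible. Therefore $\alpha-1$ is negligible, and so is $p$.

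Now $\tilde L(s)-e^qL(s)$ is negligible on a real interval. By (F2) it is negligible on compact sets, and evaluation at $s=0$ shows that $q$ is negligible.

We conclude that $\tilde\phi-\phi$ is uniformly negligible on compact real intervals. Also $\tilde a-a$ and $\tilde A-A$ are negligible in $L^2$ on fixed intervals $\Omega^*\ni z^*$ and $I^*\ni t^*$.

*Step 5: the whole window.* For a function $h$ of $z$, put $|h|_*=\inf_c\|h-c\|_{L^2(\Omega^*)}$. For $y,y'$ in any fixed compact interval, there is $c>0$ such that eventually
$$|\phi(a+y)-\phi(a+y')|_*\ge c|y-y'|.\tag{9}$$
Indeed, the quotient converges uniformly to
$$\Big|\int_0^1\phi_\infty'\big(a_\infty+y'+s(y-y')\big)\,ds\Big|_*,$$
which is continuous in $(y,y')$. If it vanished, the analytic function $x\mapsto\int_0^1\phi_\infty'(x+y'+s(y-y'))\,ds$ would be constant. That is impossible, because it is negative and tends to zero at $-\infty$.

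By Step 4, $D$ is negligible in $L^2(I^*\times\Omega^*)$, so (7) makes $|g|_*$ negligible. Using (7) again, $t\mapsto|D(t,\cdot)|_*$ is negligible in $L^2(I)$. Step 4 also gives
$$D(t,\cdot)=\phi(a+\tilde A(t))-\phi(a+A(t))$$
up to a term negligible in $L^2(\Omega^*)$, uniformly in $t$. By (9), $\|\tilde A-A\|_2$ is negligible. Symmetrically, so is $\|\tilde a-a\|_2$. Hence $\|\tilde S-S\|_2$ is negligible. □

### 7.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3(a).* Regard the ordered durations and ordered covariates of a pair as a design point, and the matching as a binary response. Then (4) is the ordinary posterior for $m=\lfloor n/2\rfloor$ independent observations in a binary regression model whose design law is fixed at its true value.

The design density is bounded above and below, and $R$ is uniformly bounded on $\mathcal P$. Hellinger distance is therefore equivalent to the $L^2$ distance between the functions $R$. The Kullback–Leibler divergence and the second moment of the log likelihood ratio are at most $C\|R-R^0\|_2^2$. All constants are uniform over the truths considered.

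We use Theorem 2.1 of Ghosal et al. (2000), in the following form. Suppose that $\varepsilon_m\to0$ and $m\varepsilon_m^2\to\infty$, and that the Hellinger $\varepsilon_m$-entropy of the model is at most $m\varepsilon_m^2$. Suppose also that the set where both log likelihood moments are at most $\varepsilon_m^2$ has prior mass at least $e^{-Cm\varepsilon_m^2}$. Then, for large $M$, the expected posterior mass outside the Hellinger ball of radius $M\varepsilon_m$ tends to zero. The bound in the proof of that theorem depends only on these quantities, so the convergence is uniform.

On $\mathcal P$ we have, pointwise,
$$|\log S-\log\tilde S|\le C\Big(|a-\tilde a|+|A-\tilde A|+\int_0^1\big|\nu[0,v]-\tilde\nu[0,v]\big|\,dv\Big).\tag{10}$$
Bounded monotone functions have $L^2$ entropy $O(1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By (10), so does the model.

For the prior mass, divide $I$ into $J$ equal cells, with $J$ large. A gamma increment over a cell has shape of order $1/J$, so its density is at least $c/J$ on $(0,2]$. With probability at least $c/J^3$, it therefore exceeds the true increment by an amount in $[0,J^{-2}]$. Require this in every cell, and require the starting value to be within $1/J$ of the truth. Then $\|A-A^0\|_\infty\le C/J$. This event has probability at least $e^{-CJ\log J}$ and lies within the conditioning event of the prior.

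The same argument applies to $a$. It also applies to the gamma process whose normalization is $\nu$, with the true cell masses as targets. In that case the distribution functions agree within $C/J$ on the grid, and hence within $C/J$ in $L^1$. By (10),
$$\Pi\big(\|R-R^0\|_\infty\le C/J\big)\ge e^{-CJ\log J}.$$

Take $J\asymp(n/\log n)^{1/3}$. The posterior of $R$ then contracts in $L^2$ at rate $(\log n/n)^{1/3}$, and Proposition 1 gives (a). □

*Proof of Theorem 3(b).* Take a constant weight and a non-degenerate $\nu$. Let $a$ and $A_0$ be strictly increasing linear functions with values in $[-B/2,B/2]$. Let $b\ne0$ be smooth and supported in $(0,1)$, with $|b'|$ less than half the slope of $A_0$. For $h=(t_1-t_0)/J$ and $\omega\in\{0,1\}^J$, put
$$A_\omega(t)=A_0(t)+h\sum_{l=0}^{J-1}\omega_l\,b\big((t-t_0)/h-l\big).$$
These parameters belong to $\mathcal P_\eta$ when $\eta$ is small and $J$ is large.

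The Varshamov–Gilbert bound provides $e^{cJ}$ vectors at mutual Hamming distance at least $J/8$. Since $|L'|$ is bounded below on the relevant range, their survival functions are at mutual $L^2$ distance at least $ch$. The log ratios of the densities (2) are uniformly $O(h)$, so the divergences for $n$ observations are $O(nh^2)$. Take $J=\lceil Cn^{1/3}\rceil$ with $C$ large. Fano's inequality (Tsybakov, 2009, Chapter 2) gives the claim. □

*Proof of Corollary 1.* The log conditional likelihood of a pair is bounded, and it is continuous on $\mathcal C$ uniformly in the observations. Its sample average therefore converges to its expectation uniformly on $\mathcal C$, almost surely.

The expectation is maximal exactly where $R=R^0$. There $\log S-\log S^0$ is additive, so a product weight reproduces the true density, and Theorem 1 gives $S_k=S_k^0$ for all $k$. By compactness, the expectation stays a positive distance below its maximum on the set $\{\max_k\|S_k-S_k^0\|_\infty\ge\varepsilon\}$. Every neighbourhood of the truth has positive prior mass, so the posterior mass of this set tends to zero. □
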